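# Neurons beyond the mean field: sharp asymptotic error and near-optimal noisy training of shallow ReLU networks on the sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can $n$ neurons represent a *given* function, and can gradient-based training find such a representation? We answer both questions to leading order for bias-free, single-layer ReLU networks with inputs uniform on a sphere $S^d$ of fixed dimension. If the target is a superposition of neurons by a finite signed measure, the least squared error is $(\mathsf Z_d\|g\|_p^2+o(1))\,n^{-1-3/d}$. Here $g$ is the absolutely continuous part of the measure with antipodes identified, $p=2d/(2d+3)$, and $\mathsf Z_d$ is given by a periodic ground state problem. When $g\neq0$, the neurons of optimal networks have limiting density proportional to $|g|^p$. We then study continuous-time gradient descent on the population loss, with a small weight decay and injected isotropic noise whose variance is proportional to the loss. For every $\varepsilon>0$, a suitable noise level brings the trained network within a factor $1+\varepsilon$ of the optimal constant, with no extra neurons. The time required is polynomial in $n$, of degree depending on $d$ and $\varepsilon$.

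## 1 Introduction

Rotskoff and Vanden-Eijnden [1] proposed to study the accuracy of a trained network by treating its neurons as interacting particles. Going beyond the mean field limit, also obtained in [2, 3], they argued that training reduces the Monte Carlo error $n^{-1/2}$ to order $n^{-1}$. They also suggested that the noise of stochastic gradient descent, which weakens as the fit improves, removes local minima of depth $O(n^{-1})$.

Later work has justified parts of this picture. Under assumptions on the limiting flow, fluctuations are controlled when $n\to\infty$ before $t\to\infty$ [4]. Local convergence rates are known at infinite width [5]. If the mean field loss decays fast enough, the finite network follows it uniformly in time, with bounds that reach the Monte Carlo scale [6]. These results do not identify the error of a fully trained network of width $n$, or compare it with the best network of that width. We do both in one standard model.

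**The sharp error constant**—Improving on [7, 8], Bach [9] and Siegel and Xu [10] obtained the worst-case rate $n^{-1/2-3/(2d)}$ for ReLU networks; see also [11] on locally optimal weight densities. We find the leading constant for each individual target, and the density of the optimal neurons. Such laws are classical for splines in one variable [12] and for vector quantization [13], and our proof follows Zador's scheme for the latter. The constant plays the role of the renormalized energy of a Coulomb gas [14].

**Depth of the local minima**—ReLU networks have spurious local minima [15], although widening lowers the barriers in the loss [16]. We show that a network that is not nearly optimal, in the sense of (4) below, can be improved by moving boundedly many neurons across a barrier of relative height $O(n^{-1})$. The idea of comparing a configuration with an optimal one piece by piece comes from local search for $k$-means [17]. We also borrow sphere separators [18] and extreme point rounding [19]. The new difficulty is that neurons have signed weights and interact at long range.

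**Convergence with self-quenching noise**—We use noise proportional to the loss, an isotropic model of minibatch noise studied in [20]. General guarantees for mean field Langevin dynamics take time exponential in the inverse temperature [21]. This cost is avoided in [22] for wide networks on a finite training set. We instead use path estimates in the spirit of [23], which do not require the dynamics to equilibrate. To our knowledge, no training method was previously shown to approach the optimal error constant in polynomial time when $d\ge2$.

**Key assumptions**—The dimension is fixed, the inputs are uniform on the sphere, and the neurons have unit input weights and no bias. Time is continuous and gradients are exact. The noise is added independently to each neuron, so we make no claim about noiseless descent or true minibatch noise.

## 2 Networks as particle systems

Fix $d\ge1$, and let $\|\cdot\|$ be the $L^2$ norm for the uniform probability measure on $S^d\subset\mathbb R^{d+1}$. With $\varphi(x,y)=\max(0,x\cdot y)$, a network is

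$$f_n=\sum_{i=1}^na_i\varphi(\cdot,y_i),\qquad a_i=c_i/n\in\mathbb R,\quad y_i\in S^d .$$

We write $z=(c_i,y_i)_{i\le n}$, and $\varphi\star G=\int\varphi(\cdot,y)\,dG(y)$ for a signed measure $G$. Given a target $f$ with $\|f\|=1$ and a weight decay $\lambda\in(0,1]$, the loss is

$$\ell(z)=\tfrac12\|f_n-f\|^2+\tfrac\lambda2\sum_ia_i^2. \tag{1}$$

Its global minimum over networks with $m$ neurons is denoted by $\ell_m^*$.

The neurons at $y$ and $-y$ differ by a linear function, and two neurons represent any linear function. We therefore record positions in $\mathbb P=S^d/\{\pm1\}$, with Riemannian volume $dy$, and let $\rho_n=\frac1n\sum_i\delta_{y_i}$ be the particle distribution on $\mathbb P$. Set

$$\gamma=1+\frac3d,\qquad p=\frac2{1+\gamma}=\frac{2d}{2d+3}.$$

## 3 Optimal networks

### 3.1 Asymptotic error and particle density

At the scale of their spacing, neurons behave as charges in a neutralizing background. The ground state energy of this system is

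$$\mathcal W_d=\inf\; m^\gamma\sum_{\xi\in\mathbb Z^d\setminus\{0\}}|2\pi\xi|^{-d-3}\Big|\sum_{j=1}^ma_je^{2\pi i\xi\cdot x_j}\Big|^2, \tag{2}$$

where the infimum runs over $m\ge1$, points $x_j\in\mathbb R^d/\mathbb Z^d$, and real weights with sum one. Define

$$\mathsf Z_d=\kappa_d\mathcal W_d,\qquad \kappa_d=2^{d-1}\pi^{-2}\,\Gamma\big(\tfrac{d+1}2\big)^2\,|\mathbb P| .$$

**Proposition 3.1 (Sharp asymptotic error)** *Let $f=\varphi\star G$ for a finite signed measure $G$. Let $g$ be the density of the absolutely continuous part of the image of $G$ in $\mathbb P$. Then $0<\mathsf Z_d<\infty$ and*

$$\lim_{n\to\infty}n^\gamma\inf_{f_n}\|f_n-f\|^2=E_*:=\mathsf Z_d\Big(\int_{\mathbb P}|g|^p\,dy\Big)^{2/p}. \tag{3}$$

*Suppose that $g\ne0$, and that some networks satisfy $\limsup n^\gamma\|f_n-f\|^2\le(1+\varepsilon)E_*$ with $0\le\varepsilon\le1$. Then every weak limit point of $\rho_n$ is within $C(d)\sqrt\varepsilon$, in total variation, of*

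$$\rho_*=|g|^p\Big/\int_{\mathbb P}|g|^p\,dy .$$

The proof is in Sec. S2. When $g\ne0$, the optimal $L^2$ error beats the Monte Carlo rate in every dimension. For $d\ge4$ it is larger than $n^{-1}$, so the rate proposed in [1] cannot hold in norm in this model.

### 3.2 Depth of the local minima

The next statement holds for every target. It involves a constant $C_d$, fixed in Sec. S3.1, through the reference loss $\ell^\circ=\ell^*_{\lfloor n/C_d\rfloor}$.

**Proposition 3.2 (Bounded exchanges)** *For $\varepsilon\in(0,1)$ there are $K$ and $n_0$, depending only on $d$ and $\varepsilon$, such that the following holds for all $n\ge n_0$, $f$ and $\lambda$. Suppose that the particles of $z$ are distinct in $\mathbb P$ and that*

$$\ell(z)>\ell_n^*+\varepsilon\,\ell^\circ. \tag{4}$$

*Then some continuous path from $z$ changes the parameters of at most $K$ particles, keeps the loss strictly below $(1+K/n)\ell(z)$, and ends strictly below $(1-1/n)\ell(z)$.*

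This is proved in Sec. S3.

## 4 Noisy gradient descent

Let $N=n/\lambda$. We descend the energy $n\ell$, as in [1], at a temperature proportional to the current loss:

$$dZ=-n\nabla\ell(Z)\,dt+\sqrt{2\theta\,\ell(Z)/\log N}\;dB. \tag{5}$$

Here $B$ is Brownian motion on $(\mathbb R\times S^d)^n$, and the equation is read in the Itô sense. We assume that $Z(0)$ has density at most $\exp(N^2-|c|^2/2)$, with the sphere carrying its uniform probability measure. Independent standard Gaussian $c_i$ and uniform $y_i$ qualify. Full support is not required.

### 4.1 Convergence at finite width

**Proposition 4.1 (Near-optimality in polynomial time)** *For $\varepsilon\in(0,1)$ there is $\theta_0(d,\varepsilon)>0$ with the following property. For each $\theta\in(0,\theta_0]$ there is $C=C(d,\varepsilon,\theta)$ such that, for all $n\ge C$, $\lambda\in(0,1]$, $\|f\|=1$ and $t\ge N^C$,*

$$\Pr\big[\ell(Z(t))\le\ell_n^*+\varepsilon\,\ell^\circ\big]\ge1-1/N .$$

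The comparison is with the global minimum at the *same* width. Whenever $\ell^\circ=O(\ell_n^*)$, the relative error is $O(\varepsilon)$. The noise level does not depend on the target.

### 4.2 Asymptotic error of the trained network

**Proposition 4.2 (Asymptotic error for noisy GD)** *For $\varepsilon\in(0,1)$ there are $\theta$ and $C$, depending only on $d$ and $\varepsilon$, with the following property. Let $f$ be as in Proposition 3.1 with $\|f\|=1$. Run (5) with $\lambda=n^{-5}$ up to deterministic times $t_n\ge n^C$. Then almost surely*

$$E_*\le\liminf_{n\to\infty}n^\gamma\|f_n(t_n)-f\|^2\le\limsup_{n\to\infty}n^\gamma\|f_n(t_n)-f\|^2\le(1+\varepsilon)E_* .$$

*If $g\neq0$, then almost surely every weak limit point of $\rho_n(t_n)$ is within $\varepsilon$ of $\rho_*$ in total variation.*

Both propositions are proved in Sec. S4. The mean field loss sees only the weighted distribution of the neurons, so its minimizers leave their density undetermined. Proposition 4.2 identifies, up to $\varepsilon$, the density that (5) selects from any admissible initial law.

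## 5 Conclusions and outlook

In this model, the optimal error is governed by a ground state problem at the scale of the spacing between neurons. Self-quenching noise solves that problem to any fixed accuracy in polynomial time.

We have not evaluated $\mathcal W_d$, and it is natural to ask in which dimensions a lattice attains it. Our constants grow quickly with $d$ and $1/\varepsilon$, so the results say nothing about efficiency in high dimension. Biases, time discretization and true minibatch noise are not treated.

---

# Supplementary Material

Unless stated otherwise, $C$ denotes a constant that depends only on $d$ and may change from line to line.

## S1 Sobolev structure of the loss

Put $s=(d+3)/2$, so that $\gamma=2s/d$. We identify even functions on $S^d$ with functions on $\mathbb P$ and write $H^s=H^s(\mathbb P)$. Balls and distances refer to $\mathbb P$.

By the Funk–Hecke formula (see [9, App. D]), convolution with $\varphi$ multiplies harmonics of degree $j$ by a number $\hat\varphi_j$. It vanishes for odd $j\ge3$. For even $j$,

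$$|\hat\varphi_j|=\frac{\Gamma(\frac{d+1}2)\,|\Gamma(\frac{j-1}2)|}{4\pi\,\Gamma(\frac{j+d+2}2)},\qquad |\mathbb P|\,\hat\varphi_j^2\sim\kappa_d\,j^{-2s}. \tag{S1}$$

For even $u$ with harmonic components $u_j$, set $\|u\|_+^2=\sum_j\hat\varphi_j^{-2}\|u_j\|^2$. This is an equivalent norm on $H^s$. The odd part of $\varphi\star\nu$ is $\frac12x\cdot\int y\,d\nu$, and its even part has norm

$$\|\nu\|_-=\sup\Big\{\int u\,d\nu:\ \|u\|_+\le1\Big\}.$$

We also need a form of the norm that can be localized. Let $X^I$ range over the products of $\lfloor s\rfloor$ rotation generators $y_i\partial_j-y_j\partial_i$, $i<j$. If $s$ is an integer, put $A_0u=(X^Iu)_I$. Otherwise put

$$A_0u(y)=\Big(y'\mapsto\frac{X^Iu(y)-X^Iu(y')}{|y-y'|^{(d+1)/2}}\Big)_I .$$

In both cases $A_0u\in L^2(S^d;\mathcal K)$ for a Hilbert space $\mathcal K$. The squares of the generators sum to $\Delta$. By Douglas' formula, the squared norm of the difference quotient multiplies degree $j$ by a constant times $j$. Hence $\|A_0u\|^2=\sum_jb_j\|u_j\|^2$ with $b_j\sim Cj^{2s}$. We rescale $A_0$ so that

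$$b_j\hat\varphi_j^2\to1\quad\text{along even }j. \tag{S2}$$

We use four standard facts.

**(F1)** $H^s$ embeds in $C^{1,1/2}$. By duality, $y\mapsto\varphi(\cdot,y)$ is $C^{1,1/2}$ with values in $L^2$.

**(F2)** Functions with disjoint supports satisfy $\|\sum u_j\|_+^2\le C\sum\|u_j\|_+^2$. Indeed, at most two of them contribute to any difference quotient.

**(F3)** If $\chi$ is supported in a ball $B$ of radius $r\le1$ and $|\nabla^j\chi|\le C_jr^{-j}$, then $\|\chi u\|_+\le C(\|u\|_++r^{-3/2}\sup_B|u|)$. To see this, rescale to the unit ball, where the $H^s$ norm is equivalent to the top seminorm plus the $L^2$ norm.

**(F4)** Let $t=\pm s$. Let $Q_j$ be finitely many disjoint coordinate cubes, in which the metric is Euclidean up to a factor $1\pm\eta$. Suppose $v_{n,j}\to0$ weakly in $H^t$, with support in a fixed compact subset of the interior of $Q_j$. Then

$$\Big\|\sum_jv_{n,j}\Big\|_\pm^2=(1+O(\eta))\,\kappa_d^{\mp1}\sum_j\|v_{n,j}\|_{H^t}^2+o(1).$$

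The norms on the right may be taken on $\mathbb R^d$, or on $Q_j$ viewed as a flat torus. On that torus, multiplying a weakly null sequence by a fixed smooth function with values in $[0,1]$ increases its norm by at most $o(1)$.

For (F4), recall that $(1-\Delta)^t$ is a pseudodifferential operator with principal symbol $|\xi|^{2t}$ [24]. Gårding's inequality compares forms with ordered principal symbols, and compact forms vanish along weakly null sequences. The constant comes from (S1).

## S2 Sharp asymptotic error

Two extra neurons correct the linear part of any network. It is therefore enough to approximate a measure $G$ on $\mathbb P$ by atomic measures in the norm $\|\cdot\|_-$.

### S2.1 Remainders

The following sampling argument goes back to [8, 10].

**Lemma S1** *There are measures $G_m$, with at most $m$ atoms and total variation bounded in $m$, such that $\limsup m^{\gamma/2}\|G_m-G\|_-\le C\|g\|_{L^1}$.*

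*Proof.* Suppose that $G$ is carried by $m$ balls of radius $r$. Fix in each ball the $d+1$ vertices of a regular simplex of size $r$, in normal coordinates. For $y$ assigned to that ball, let $I_y$ be the combination of Dirac masses at the vertices that agrees with $\delta_y$ on affine functions. By (F1), $\|\delta_y-I_y\|_-\le Cr^{3/2}$.

Keep $\int I_y\,dG$, and replace $\int(\delta_y-I_y)\,dG$ by its Monte Carlo estimate from $m$ samples of the normalized measure $|G|$. Some realization has at most $(d+2)m$ atoms, total variation at most $C|G|(\mathbb P)$, and error at most $C|G|(\mathbb P)\,m^{-1/2}r^{3/2}$.

We can always take $r=Cm^{-1/d}$. For a measure on a compact null set we can take $r=o(m^{-1/d})$. The singular part of $G$ is carried by such a set up to arbitrarily small mass. Treat that portion and the rest separately. ∎

### S2.2 Upper bound

Fix $\eta>0$. Choose cubes as in (F4), constants $g_j\ne0$, and cutoffs $0\le\chi_j\le1$ supported in their interiors, such that:

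- $G'=\sum_jg_j\chi_j\,dx$ is within $\eta^{1+\gamma/2}$ of $g\,dy$ in total variation;
- $\Sigma:=\sum_j|g_j|^p|Q_j|\le\int|g|^p+\eta$.

By Lemma S1, $\eta n$ atoms approximate $G-G'$ to within $C\eta n^{-\gamma/2}$ for large $n$.

Take a configuration in (2), with $m$ points and Fourier sum $e$, such that $m^\gamma e\le\mathcal W_d+\eta$. Let $\omega_h$ be its periodic extension, scaled to period $h$ and mean density one.

For $\chi\in C_c^\infty(\mathbb R^d)$, the Fourier transform of $\chi(\omega_h-1)$ is $\sum_{\xi\ne0}\hat\omega_1(\xi)\hat\chi(\cdot-\xi/h)$. The coefficients are bounded and $\hat\chi$ decays rapidly. So on the lattice cell centered at $\xi/h$, the terms other than $\xi$ sum to $O(h^\infty)$, uniformly in $\xi\in\mathbb Z^d$. Since $2s>d$, it follows that $h^{-s}\chi(\omega_h-1)$ tends weakly to zero in $H^{-s}$, with squared norm tending to $e\int\chi^2$.

Set $\varrho_j=|g_j|^p/\Sigma$ and define $h_j$ by $mh_j^{-d}=\varrho_jn$. The measure $G_n=\sum_jg_j\chi_j\omega_{h_j}$ has at most $(1+o(1))n$ atoms. By (F4),

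$$\limsup n^\gamma\|G_n-G'\|_-^2\le(1+C\eta)\,\kappa_d(\mathcal W_d+\eta)\sum_jg_j^2\varrho_j^{-\gamma}|Q_j| .$$

The last sum equals $\Sigma^{2/p}$. Letting $\eta\to0$ gives the upper bound in (3). For each fixed $\eta$, these networks have $\sum|a_i|$ bounded in $n$.

### S2.3 Lower bound

Consider $m$ points on a cubic flat torus $Q$. By duality and scaling in (2), some $u$ vanishes at all of them and satisfies

$$|u|_{\dot H^s}=1,\qquad\int_Qu\ge\big(\mathcal W_d|Q|\big)^{1/2}(m/|Q|)^{-\gamma/2}. \tag{S3}$$

To see that $\mathcal W_d>0$, divide the unit torus into between $2m$ and $Cm$ equal cubes, and put a bump of height one in each empty cube. This function has integral at least $1/C$ and seminorm at most $Cm^{\gamma/2}$, so it bounds (2) from below. Taking $m=1$ shows that $\mathcal W_d<\infty$.

**Lemma S2** *Let $G_n$ have $O(n)$ atoms, and let $\rho_n$ be $1/n$ times their counting measure. For continuous $w>0$,*

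$$\liminf\Big(n^\gamma\|G_n-G\|_-^2+\int w\,d\rho_n\Big)\ge\mathcal J(w):=\int_{\mathbb P}\inf_{\varrho>0}\big(\mathsf Z_dg^2\varrho^{-\gamma}+w\varrho\big)\,dy .$$

*Proof.* Pass to a subsequence that realizes the lower limit, which we may assume finite. The integrand is a constant times $|g|^pw^{1-p/2}$, so $\mathcal J$ is continuous in $g\in L^1$. Replacing $G$ by a continuous density within $\eta^{1+\gamma/2}$ of $g$ in $L^1$ costs $\eta n$ atoms and an error $C\eta n^{-\gamma/2}$, by Lemma S1. We may thus assume that $G=g\,dy$ with $g$ continuous.

Fix $\eta>0$. Choose cubes as in (F4), with cutoffs $\chi_j$ as above. Let $J_j$ be the volume density in $Q_j$, let $g_j$ be a value of $g$ there, and put $w_j=\min_{Q_j}w$. Taking the cubes small and nearly exhaustive, we arrange that

$$\sum_j\|\chi_jgJ_j-g_j\|^2_{L^2(Q_j)}\le\eta^{2+\gamma},$$

and that the Riemann sum for $\mathcal J(w)$ formed from $g_j,w_j$ is accurate to within $\eta$.

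Along a further subsequence, $Q_j$ contains $(\varrho_j|Q_j|+o(1))n$ atoms. Add to them a periodic grid of $(\eta|Q_j|+o(1))n$ points, and let $u_{n,j}$ be given by (S3).

If a periodic function vanishes on a grid of spacing $h$, its Fourier coefficients sum to zero in each aliasing class. Cauchy–Schwarz then gives $\|u\|_{L^2}\le Ch^s|u|_{\dot H^s}$. Hence $\|u_{n,j}\|_{L^2}\le C(\eta n)^{-\gamma/2}$, and $u_{n,j}$ is weakly null in $H^s$.

For $\sum t_j^2=1$, the function $u_n=\sum_jt_j\chi_ju_{n,j}$ vanishes on the atoms of $G_n$. By (F4), $\|u_n\|_+^2\le(1+C\eta)/\kappa_d+o(1)$. Moreover,

$$\|u_n\|_+\|G_n-G\|_-\ge\int u_ng\,dy\ge\sum_jt_jg_j\int_{Q_j}u_{n,j}-C\eta n^{-\gamma/2}.$$

Optimizing over $t$ gives

$$(1+C\eta)\liminf n^{\gamma/2}\|G_n-G\|_-\ge\Big(\mathsf Z_d\sum_jg_j^2(\varrho_j+\eta)^{-\gamma}|Q_j|\Big)^{1/2}-C\eta .$$

Also $\liminf\int w\,d\rho_n\ge\sum_jw_j(\varrho_j+\eta)|Q_j|-C\eta\max w$. Together these bound the lower limit from below by the Riemann sum, up to $O(\eta)$. Let $\eta\to0$. ∎

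If $g=0$, the upper bound already proves (3). Otherwise take $w=\gamma E_*(1+t\phi)$, with $\phi$ continuous, $|\phi|\le1$ and $0\le t\le\frac12$. Direct minimization gives

$$\mathcal J(w)=(1+\gamma)E_*\int(1+t\phi)^{\gamma/(1+\gamma)}\rho_*\,dy\ge E_*\Big(1+\gamma+\gamma t\int\phi\rho_*\,dy-Ct^2\Big).$$

At $t=0$, Lemma S2 gives the lower bound in (3). For a limit point $\rho$ as in Proposition 3.1, it gives $\gamma t\int\phi\,d(\rho_*-\rho)\le\varepsilon+Ct^2$. Take $t=\sqrt\varepsilon/2$, or let $t\to0$ if $\varepsilon=0$. This proves Proposition 3.1. ∎

## S3 Bounded exchanges

A *list* is a finite family of labelled particles, each with a position in $S^d$ and a real weight, possibly zero. Its *size* is the number of labels. Lists are added label by label, and each defines an atomic measure. Let $|\nu|$ be the Euclidean norm of the weights, and set $\|\nu\|_\lambda^2=\|\varphi\star\nu\|^2+\lambda|\nu|^2$. In this section $G$ denotes the list of a network, so that

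$$\ell(G+\nu)=\ell(G)+\ell'(G)\nu+\tfrac12\|\nu\|_\lambda^2. \tag{S4}$$

We will cut the difference between $G$ and a slightly narrower optimal network into bounded, nearly orthogonal pieces. Adding a few pieces to $G$ lowers the loss without increasing the width. Carrying out this change continuously requires a few spare particles, which we construct first.

### S3.1 Freeing a particle

**Lemma S3** *There is $C_0$ with the following property. Let $G$ have $n$ particles, distinct in $\mathbb P$. Let $F\subset\mathbb P$ contain the positions of another network $G^\circ$, with $|F|+1\le n/C_0$. Then some function $\psi$ vanishes on $F$, is nonzero at no more than $C$ particles of $G$, equals one at some particle, and satisfies*

$$\ell'(G)(\psi G)=0,\qquad\|\psi G\|_\lambda^2\le C\Lambda/n,\qquad\Lambda:=\ell(G)+\ell(G^\circ).$$

*Proof.* Put $R=G-G^\circ$, so that $\|R\|_-^2\le4\Lambda$. For an open ball $B$, let $e(B)$ be the supremum of $(\int u\,dR)^2$ over $u$ supported in $B$ with $\|u\|_+\le1$. Define

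$$m(B)=\frac n\Lambda\Big(e(B)+\lambda\sum_{y_i\in B}a_i^2\Big)+\#\{i:y_i\in B\}.$$

By (F2) and duality, $\sum m(B)\le Cn$ over any disjoint family. Call $B$ *heavy* if $m(B)>C_0$ or if $B$ meets $F$, and *light* otherwise.

Consider the finitely many balls centered at particles whose radius is one tenth of a distance between two particles. Select disjoint heavy ones greedily, in order of increasing radius. Let $P$ consist of their centers and one arbitrary point, so that $|P|\le Cn/C_0$. A ball $B(y,r)$ of this family is light whenever $\operatorname{dist}(y,P)\ge2r$. Some $o\in P$ is a nearest point of $P$ for a set $S_0$ of at least $C_0/C$ particles.

Every set is a union of $C$ subsets with at most one tenth of its diameter. So if $C_0$ is large, there are sets $S_0\supset\dots\supset S_{2d+5}$, each with at least two points, whose diameters satisfy $r_{j+1}\le r_j/10$. For $j<2d+5$, one end $x_j$ of a diameter of $S_j$ is at distance at least $0.45\,r_j$ from $S_{j+1}$.

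The balls $B(x_j,r_j/5)$ are therefore disjoint, and at most one contains $o$. For $2d+4$ indices we have $\operatorname{dist}(x_j,P)\ge r_j/5$, so $B_j=B(x_j,r_j/10)$ is light. Each $B_j$ lies within $2r_j$ of a fixed point $x_*\in S_{2d+5}$.

Take cutoffs $0\le\chi_j\le1$ for these balls as in (F3), with $\chi_j(x_j)=1$. The space

$$\mathcal T=\{y\mapsto(y\cdot x_*)(y\cdot v):v\in\mathbb R^{d+1}\}$$

consists of even functions and realizes every value and gradient at $x_*$. Choose a nonzero $\psi=\sum t_j\chi_j$ such that $\psi G$ annihilates $\mathcal T$ and all linear functions, and $\ell'(G)(\psi G)=0$. This imposes $2d+3$ conditions on $2d+4$ unknowns. Normalize so that some $t_j=1$ and all $|t_j|\le1$.

Let $\|u\|_+\le1$, and let $T\in\mathcal T$ match $u$ to first order at $x_*$. By (F1), $|u-T|\le Cr_j^{3/2}$ on $B_j$. By (F3), $\|\chi_j(u-T)\|_+\le C$. Since $G=R$ on light balls,

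$$\int u\psi\,dG=\sum_jt_j\int\chi_j(u-T)\,dR\le C\sqrt{\Lambda/n}.$$

The odd part of $\varphi\star(\psi G)$ vanishes. Lightness also bounds $\lambda|\psi G|^2$ and the number of particles involved. ∎

Fix $C_d=4C_0$, and let $G^\circ$ attain $\ell^\circ$. Apply the lemma to optimal networks, perturbed slightly to make their particles distinct. Subtracting $\psi G$ removes a neuron, so for large $n$,

$$\ell^*_{j-1}\le\ell_j^*+C\ell^\circ/n,\qquad n/2\le j\le n. \tag{S5}$$

### S3.2 Cutting a list

For $L\ge1$, put $Au=(A_0u,Lu)$. Then $\|u\|_+\le C\|Au\|$, uniformly in $L$. A *flux* of a list $\nu$ is an element $\sigma\in L^2(S^d;\mathcal K\oplus\mathbb R)$ such that

$$\int u\,d\nu=\langle\sigma,Au\rangle\quad\text{for all }u\in H^s .$$

Cutting a list can create a large long-range field. A few new particles screen it.

**Lemma S4** *There is $C_1$ such that the following holds for small $\delta$ and $0<r\le\frac12$. Let $\chi:\mathbb P\to[0,1]$ vanish outside $B(x,2r)$, with $|\nabla^j\chi|\le C(j)(\delta r)^{-j}$. Let $\nu$ have flux $\sigma$. Then there is a list $\zeta$ of at most $\delta^{-C_1}$ new particles, within distance $2r/\delta^2$ of $x$, such that*

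$$|\zeta|\le\delta^{-C_1}r^{-3/2}\|\sigma\|$$

*and $\chi\nu+\zeta$ has a flux within $\delta\|\sigma\|$ of $\chi\sigma$.*

*Proof.* Let $\varrho=\min(1,r/\delta^2)$. Put $B=B(x,\varrho)$ if $\varrho<1$, and $B=\mathbb P$ otherwise. Define

$$[u]=\sum_{0\le j<s}\varrho^{j-s}\|\nabla^ju\|_{L^2(B)}.$$

We claim that

$$\|A(\chi u)-\chi Au\|\le\delta^{-C}[u]+C\delta^2\|u\|_+. \tag{S6}$$

For integer $s$ this is Leibniz' rule. Otherwise $d\ge2$. In that case $v_I=X^I(\chi u)-\chi X^Iu$ satisfies

$$\|v_I\|_{L^2}\le\delta^{-C}\varrho^{1/2}[u],\qquad\|v_I\|_{H^1}\le\delta^{-C}\varrho^{-1/2}[u],$$

so $\|v_I\|_{H^{1/2}}\le\delta^{-C}[u]$. The rest of the commutator has squared norm at most $C\sum_I\int|X^Iu|^2W$, where

$$W(y')=\int\frac{|\chi(y)-\chi(y')|^2}{|y-y'|^{d+1}}\,dy .$$

Everywhere $W\le C/(\delta r)$, so $B$ contributes at most $\delta^{-C}[u]^2$. Outside $B$ we have $W\le Cr^d\operatorname{dist}(\cdot,x)^{-d-1}$, whose $L^d$ norm there is at most $C\delta^{2d}$. Hölder's inequality and the embedding $H^{1/2}\subset L^{2d/(d-1)}$ now give (S6).

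Rescale $B$ to unit size, and let $v$ be the rescaled function $\varrho^{-3/2}u$. Its top seminorm is at most $C\|u\|_+$. If $Q$ is an $h$-net of the rescaled ball, then by (F1) and interpolation, for $j<s$ and small $t$,

$$\|v\|_{H^s}\le C(\|u\|_++\|v\|_{L^2}),\qquad\|v\|_{L^2}\le C\big(\max_Q|v|+h\|v\|_{H^s}\big),$$

$$\|v\|_{H^j}\le t\|v\|_{H^s}+t^{-C}\|v\|_{L^2}.$$

Take $t$, and then $h$, to be sufficiently high powers of $\delta$. Together with (S6), this gives a set $Q\subset B$ of at most $\delta^{-C_1}$ points such that

$$\|A(\chi u)-\chi Au\|\le\delta\|Au\|+\delta^{-C_1}r^{-3/2}\max_Q|u| .$$

By the Hahn–Banach theorem,

$$\langle\sigma,A(\chi u)-\chi Au\rangle=\langle\eta,Au\rangle-\int u\,d\zeta,$$

where $\|\eta\|\le\delta\|\sigma\|$, and $\zeta$ is carried by $Q$ and obeys the stated bound. Lift its particles to $S^d$ arbitrarily. Then $\chi\sigma+\eta$ is a flux of $\chi\nu+\zeta$. ∎

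### S3.3 Decomposition into bounded pieces

A *state* of a list $\nu$ is a pair $w=(\sigma,\sqrt\lambda\,\nu)$, where $\sigma$ is a flux of $\nu$. We set $\|w\|^2=\|\sigma\|^2+\lambda|\nu|^2$. A *partition* is a finite family of nonnegative functions with sum one, defined on the disjoint union of $S^d$ and the set of all labels. These functions act on states by multiplication.

**Lemma S5** *There are $\alpha,b>0$ such that every list of sufficiently large size $q$, with state $w$, is a sum of at most three lists with these properties:*

1. *Every original label occurs in at least one of them.*
2. *Each has size at most $(1-b)q$, and their total size is at most $(1+Cq^{-\alpha})q$.*
3. *They have states within $Cq^{-\alpha}\|w\|$ of $\psi_lw$, for some partition $(\psi_l)$.*

*Proof.* Call the list $\nu$. Put $\delta=q^{-\alpha}$, with $\alpha$ small, and $r_*^3=\lambda\delta^{-2C_1-2}$. Take a smallest closed ball containing at least $2bq$ particles, with center $x$ and radius $r_0$. For small $b$ we have $r_0\le\frac12$. If $r_0>0$, covering by balls of radius $r_0/2$ shows that $B(x,2r_0)$ contains at most $q/2$ particles.

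*Cutting.* Suppose that $r_*\le\frac12$, and let $r=\max(r_0,r_*)$. Between the radii $r$ and $2r$, some open shell of width $\delta r$ contains at most $2\delta q$ particles. Let $\chi$ decrease from one to zero across it. Lemma S4 gives

$$\nu_1=\chi\nu+\zeta,\qquad\nu_2=(1-\chi)\nu-\zeta,$$

where we omit the labels at which the multiplier vanishes. Since $r\ge r_*$, we have $\sqrt\lambda|\zeta|\le\delta\|w\|$. So the two states are within $2\delta\|w\|$ of $\chi w$ and $(1-\chi)w$.

For small $\alpha$ we have $\delta^{-C_1}\le\delta q$. The total size is then at most $(1+4\delta)q$, and $\nu_2$ has size at most $(1-b)q$. If $r_0\ge r_*$, the same bound holds for $\nu_1$ and we are done.

*Halving.* In the remaining cases we split $\nu_1$ again, setting $\nu_1=\nu$ if $r_*>\frac12$. It has size $q_1\le(1+\delta)q$, and lies in a ball whose radius satisfies $\varrho^3\le\lambda\delta^{-C}$.

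Cover that ball by $C\delta q$ balls of radius $\varrho(\delta q)^{-1/d}$. Consider the evaluation functionals at the particles, in the norm dual to $\|A\cdot\|$. By (F1), they lie within $C\varrho^{3/2}(\delta q)^{-3/(2d)}$ of a subspace of dimension $C\delta q$. Bounding the trace off this subspace shows that all but $C\delta q$ eigenvalues of their Gram matrix are at most

$$C\delta^{-1}\varrho^3(\delta q)^{-3/d}\le\delta^2\lambda,$$

again for small $\alpha$.

Consider the vectors $\varsigma\in[-1,1]^{q_1}$ with sum zero for which $\varsigma\nu_1$ is orthogonal to the exceptional eigenvectors. They form a polytope containing zero. At an extreme point, all but $C\delta q$ coordinates equal $\pm1$. Hence the lists $\frac12(1\pm\varsigma)\nu_1$ have sizes at most $q_1/2+C\delta q$.

The list $\varsigma\nu_1$ has a flux $\eta$ with $\|\eta\|\le\delta\sqrt\lambda|\nu_1|$. If $\sigma_1$ is the flux of $\nu_1$, the two halves have fluxes $\frac12(\sigma_1\pm\eta)$. This gives property 3 for the halving, with multipliers $\frac12$ on $S^d$ and $\frac12(1\pm\varsigma)$ on the labels. Composing with the cut proves the lemma. ∎

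**Lemma S6** *Let $k$ be large, and let $R$ be a list of size $q\ge k$ with state $w$. Then $R=\sum_{j=1}^M\nu_j$, where $M\le Cq/k$. Each $\nu_j$ has size at most $k$, every label of $R$ occurs, and the total size is at most $(1+Ck^{-\alpha})q$. The $\nu_j$ have states $\Psi_jw+\eta_j$, where $(\Psi_j)$ is a partition and*

$$\Big(\sum_j\|\eta_j\|^2\Big)^{1/2}\le Ck^{-\alpha}\|w\| .$$

*Proof.* In round $i\ge1$, apply Lemma S5 to each piece larger than $q_i=\max(k,(1-b)^iq)$. Stop after the first round with $q_i=k$. The numbers $\delta_i=Cq_i^{-\alpha}$ sum to at most $Ck^{-\alpha}$, and round $i$ multiplies the total size by at most $1+\delta_i$.

Let $\Psi_j$ be the product of the multipliers leading to piece $j$, and let $H=(\sum\|\eta_j\|^2)^{1/2}$. Every partition satisfies $\sum_l\|\psi_lv\|^2\le\|v\|^2$. So round $i$ increases $H$ by at most $\delta_i(\|w\|+H)$. At the end, $\|w\|+H\le\prod_i(1+\delta_i)\|w\|$.

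Finally, each piece that is split has at least two children of size at least $bk/2$. At most $Cq/k$ final pieces are that large, so there are at most $Cq/k$ splits. ∎

### S3.4 Proof of Proposition 3.2

Let $G$ be the list of $z$. By (S5), we can fix $\varepsilon_1=\varepsilon/C$ so that $m=\lfloor(1-\varepsilon_1)n\rfloor$ satisfies $\ell_m^*\le\ell_n^*+\varepsilon\ell^\circ/2$. Since $\ell^*_m\le\ell^\circ$, assumption (4) gives

$$\ell(G)-\ell_m^*\ge\varepsilon\,\ell(G)/3. \tag{S7}$$

Let $G^*$ attain $\ell_m^*$, with its own labels, and put $R=G^*-G$. Then $\|R\|_\lambda^2\le8\ell(G)$.

*Choice of $A$.* Let $\varepsilon_2=\varepsilon/1000$. By (S2), we can choose $L$ so that $\|u\|_+\le(1+\varepsilon_2)\|Au\|$ for all $u\in H^s$. Then $R$ has a state with $\|w\|\le(1+\varepsilon_2)\|R\|_\lambda$.

Next choose $L'\ge1$ so that $\|Au\|\le(1+\varepsilon_2)\|u\|_+$ whenever $u$ has no harmonics of degree at most $L'$. Let $\Pi$ project onto the degrees at most $L'$. Every list $\nu$ with state $w_\nu$ then satisfies

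$$\|\nu\|_\lambda^2\le(1+\varepsilon_2)^2\|w_\nu\|^2+\|\Pi(\varphi\star\nu)\|^2. \tag{S8}$$

*Selection of pieces.* Apply Lemma S6 to $R$, with $k$ to be chosen. Let $q_j$ be the size of $\nu_j$. Let $x_j$ count the labels of $G$ that occur in $\nu_j$ and in no other piece. At most $Ck^{-\alpha}n$ labels are repeated, so for large $k$,

$$\sum_j(q_j-2x_j)\le m-n+Ck^{-\alpha}n\le-\varepsilon_1n/2. \tag{S9}$$

Attach to each piece the vector

$$V_j=\Big(\ell'(G)\nu_j,\ \Pi(\varphi\star\nu_j),\ \langle w,\Psi_jw\rangle,\ \|\eta_j\|,\ q_j,\ x_j\Big).$$

These vectors lie in a space whose dimension $D$ does not depend on $k$. Set $\vartheta=4Dk/(\varepsilon_1n)$, which is less than one for large $n$. The polytope

$$\Big\{t\in[0,1]^M:\ \sum_jt_jV_j=\vartheta\sum_jV_j\Big\}$$

is nonempty. Take an extreme point, which has at most $D$ coordinates outside $\{0,1\}$, and put $\nu=\sum_{t_j>0}t_j\nu_j$. This list has at most $3\vartheta n+Dk$ labels, a number independent of $n$.

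*The loss decreases.* Since $0\le\sum t_j\Psi_j\le1$, we have

$$\Big\|\sum_jt_j\Psi_jw\Big\|^2\le\sum_jt_j\langle w,\Psi_jw\rangle=\vartheta\|w\|^2 .$$

Since $\vartheta M\le CD/\varepsilon_1$, we also have

$$\sum_jt_j\|\eta_j\|=\vartheta\sum_j\|\eta_j\|\le C\sqrt{D/\varepsilon_1}\;k^{-\alpha}\sqrt\vartheta\,\|w\| .$$

Finally, $\Pi(\varphi\star\nu)=\vartheta\,\Pi(\varphi\star R)$. Choosing $k$ large, and then $n$ large, (S8) yields

$$\|\nu\|_\lambda^2\le\vartheta(1+\varepsilon/24)\|R\|_\lambda^2 .$$

Now $\ell'(G)\nu=\vartheta\,\ell'(G)R\le0$. By (S4) and (S7),

$$\ell(G+\nu)-\ell(G)\le\vartheta\Big(\ell_m^*-\ell(G)+\frac\varepsilon6\ell(G)\Big)\le-\frac{\vartheta\varepsilon}6\ell(G)<-\frac{\ell(G)}n .$$

*The width does not increase.* Suppose a label of $G$ occurs only in $\nu_j$, and $t_j=1$. Its weight in $G+\nu$ is then zero, because the pieces sum to $R$. Let $k'$ be the number of labels of $\nu$ that do not belong to $G$. By (S9),

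$$k'-\sum_{t_j=1}x_j\le\sum_jt_j(q_j-2x_j)+2Dk\le0 .$$

So at least $k'$ particles of $G$ that occur in $\nu$ have weight zero in $G+\nu$.

*The path.* Apply Lemma S3 to $G$ a total of $k'$ times. Each time, let $F$ consist of the positions of $G^\circ$, of $\nu$, and of the particles used in earlier applications. The sum $\nu_0$ of the resulting lists involves boundedly many particles, none of them in $\nu$. It satisfies $\ell'(G)\nu_0=0$, and $k'$ of its particles have weight zero in $G-\nu_0$. By (4), $\ell^\circ\le\ell(G)/\varepsilon$, so $\|\nu_0\|_\lambda^2\le C(d,\varepsilon)\ell(G)/n$.

Proceed in five stages.

1. Subtract $\nu_0$ linearly.
2. Move the $k'$ freed particles to the new positions required by $\nu$.
3. Add $\nu$ linearly.
4. Move $k'$ of the particles cancelled by $\nu$ to the positions vacated in stage 2.
5. Restore $\nu_0$ linearly.

Moving a particle of weight zero costs nothing. Thus the loss always equals $\ell(G-t\nu_0+t'\nu)$ for some $t,t'\in[0,1]$. By (S4), this is at most

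$$\ell(G)+\|\nu_0\|_\lambda^2+\|\nu\|_\lambda^2<(1+K/n)\,\ell(G)$$

for a suitable $K(d,\varepsilon)$, which we also take to exceed the number of particles involved. The final loss is $\ell(G+\nu)$. ∎

## S4 Noisy gradient descent

In this section $C$ may depend on $d,\varepsilon,\theta$. Put $\tau=\theta/\log N$ and $\beta=n/\tau$. Take $n$ large enough that $\tau\le\frac12$ and $\beta\le N^2$.

### S4.1 Invariant measure and dissipation

The generator of (5) is

$$\mathcal L=\tau\ell\Delta-n\nabla\ell\cdot\nabla=\tau\ell^{\beta+1}\,\nabla\cdot(\ell^{-\beta}\nabla).$$

From $1\le\|f_n-f\|+\sqrt n\,|a|$ we get $\ell\ge1/(4N)$. Together with (1) and (F1), this gives

$$\frac{1+|c|^2}{8N^2}\le\ell\le1+2|c|^2,\qquad|\nabla\log\ell|\le CN^2. \tag{S10}$$

Convexity in $c$ gives $c\cdot\nabla_c\ell\ge\ell-\frac12$. Therefore

$$\mathcal L|c|^2\le n-n\ell\le n-\frac\lambda{2n}|c|^2 .$$

The coefficients are continuous and the diffusion is nondegenerate, so the martingale problem is well posed up to explosion [25]. The last inequality excludes explosion. The initial law satisfies $\mathbb E|c|^2\le4\log\mathbb Ee^{|c|^2/4}\le CN^2$, so the same inequality gives

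$$\mathbb E|c(t)|^2\le CN^2\quad\text{for all }t. \tag{S11}$$

By (S10), $\pi\propto\ell^{-\beta-1}$ can be normalized to a probability density. Consider the closure in $L^2(\pi)$ of

$$\mathcal E(v)=\tau\int\ell\,|\nabla v|^2d\pi,\qquad v\in C_c^\infty .$$

Its diffusion solves the same martingale problem. Hence the semigroup $P_t$ of (5) is symmetric, with Dirichlet form $\mathcal E$.

We use two facts about symmetric Markov semigroups, valid for $1<q\le2$.

- $P_t$ extends to a holomorphic semigroup of contractions on $L^q$ in the sector $|\arg t|<\pi(q-1)/q$ [26].
- For $u\ge0$ in the $L^q$ domain of $\mathcal L$, the function $u^{q/2}$ lies in the domain of $\mathcal E$, and $4(q-1)q^{-2}\mathcal E(u^{q/2})\le-\int u^{q-1}\mathcal Lu\,d\pi$ [27].

Let $u_t=P_tu_0$ be the density of $Z(t)$ relative to $\pi$. By (S10) and the assumption on the initial law, $u_0\le e^M$ with $M=N^4$. Take $q=1+1/M$, so that $\int u_0^q\,d\pi\le e$. Cauchy's formula gives $\|\mathcal LP_t\|_{q\to q}\le M/t$. Thus $v_t=u_t^{q/2}$ satisfies

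$$\int v_t^2\,d\pi\le e,\qquad\mathcal E(v_t)\le eM^2/t. \tag{S12}$$

Wherever $u_t\ge e^{-M}$ we have $u_t\le ev_t^2$. So for any measurable set $\mathcal A$,

$$\Pr[Z(t)\in\mathcal A]\le e^{-M}+e\int_{\mathcal A}v_t^2\,d\pi. \tag{S13}$$

### S4.2 Proof of Proposition 4.1

Let $\mathcal A$ be the set where (4) holds and $|c|\le N^2$. For a set $S$ of $K$ indices, let $\mathcal A_S$ consist of the points of $\mathcal A$ that admit a path as in Proposition 3.2 moving only particles in $S$. These sets are relatively open and cover $\mathcal A$ up to a null set. By (S10), $|c|\le7N^3$ along all such paths.

Fix $S$ and the coordinates outside $S$. Cover the part of the slice $(\mathbb R\times S^d)^K$ where $|c_S|\le7N^3$ by at most $N^{C_2}$ balls of radius $N^{-5}$. The exponent $C_2$ depends only on $d$ and $K$, and not on $\theta$. The balls have equal volume. By (S10), $\log\pi$ varies by at most one on each tripled ball.

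Suppose a ball $O$ contains a point $z\in\mathcal A_S$. Following its path gives a chain of distinct balls $O=O_0,\dots,O_J$, with consecutive balls intersecting. On every $3O_j$,

$$\pi\ge e^{-1}(1+K/n)^{-\beta-1}\pi(z)\ge N^{-C}\pi(z).$$

On the last ball,

$$\pi\ge e^{-1}(1-1/n)^{-\beta}\pi(z)\ge e^{-1}N^{1/\theta}\pi(z).$$

The Poincaré inequality on $3O_j$ compares the means of a smooth function $v$ over $O_j$ and $O_{j+1}$. Summing along the chain,

$$\int_Ov^2\le2\int_{O_J}v^2+N^C\sum_j\int_{3O_j}|\nabla v|^2 .$$

Multiply by $e\pi(z)$, which bounds $\pi$ on $O$. Then sum over $O$, integrate over the remaining coordinates, and sum over the at most $N^K$ sets $S$. Since $\tau\ell\ge N^{-C}$, we obtain

$$\int_{\mathcal A}v^2\,d\pi\le2e^2N^{C_2+K-1/\theta}\int v^2\,d\pi+N^C\mathcal E(v).$$

This extends by closure to the domain of $\mathcal E$. Set $\theta_0=1/(C_2+K+2)$ and take $v=v_t$. By (S11)–(S13),

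$$\Pr\big[\ell(Z(t))>\ell_n^*+\varepsilon\ell^\circ\big]\le CN^{-2}+N^C/t .$$

The right side is at most $1/N$ once $n$ is large and $t$ exceeds a sufficiently high power of $N$. ∎

### S4.3 Proof of Proposition 4.2

The networks of Sec. S2.2 have bounded $\sum|a_i|$, and $\gamma\le4$. With $\lambda=n^{-5}$, their weight decay term is therefore $o(n^{-\gamma})$. It follows that

$$\limsup 2n^\gamma\ell_n^*\le E_*,\qquad\limsup2n^\gamma\ell^\circ\le C_d^\gamma E_* .$$

Apply Proposition 4.1 with accuracy $\varepsilon'$. Here $N=n^6$, so the failure probabilities are summable. By the Borel–Cantelli lemma, almost surely

$$\limsup n^\gamma\|f_n(t_n)-f\|^2\le(1+\varepsilon'C_d^\gamma)E_* .$$

Choose $\varepsilon'$ small in terms of $d$ and $\varepsilon$. The lower bound and the statement about $\rho_n(t_n)$ then follow from Proposition 3.1. ∎
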